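# The Revenue Cost of the Gini Cap in Initial Coin Offerings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gini mechanism of Guo, Wang and Sakurai sells a coin at a single price while keeping the winners' Gini index below a cap $g$. We ask how much of the offered money it must turn away. Suppose that the reported budgets have Gini index at most $G>g$ and that any number of winners is allowed. We show that the worst-case fraction of the total budget collected, over markets of all sizes, is $\lambda(g)/(\lambda(G)+\delta)$. Here $\lambda$ is an explicit function, and $\delta$ lies in $[0,1]$ and is exponentially small in $\lambda(G)-\lambda(g)$. For $G=0.92$ and $g=0.6$ the fraction is $19.8\%$. If only the number $n$ of agents is known, the worst-case loss factor is $\ln n/\lambda(g)$, up to an additive $1$. Finally, if a fraction $\alpha$ of the agents must win, the guarantee is positive for $\alpha<(1-G)/(1-g)$ and zero above this threshold.

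**Keywords:** Initial Coin Offering; Gini Index; Price of Fairness

## 1 Introduction

Token sales tend to leave most coins in few hands. Guo, Wang and Sakurai [1] report Gini indices above $0.88$ for most of the Initial Coin Offerings (ICOs) they examined, and $0.92$ for Gnosis. Their remedy is the *Gini mechanism*. It excludes the smallest investors, limits the largest, and charges the highest price at which the winners' Gini index is at most $g$.

The revenue results in [1] compare the mechanism with a first-best benchmark that obeys the same cap. They therefore do not measure the cost of the cap itself, which is a price of fairness in the sense of [2]. A seller deciding whether to adopt a cap would ask: *if the budgets have Gini index $G$, how much of the money can be accepted with Gini index $g$?*

The closest earlier work concerns the limiting case $g=0$. All winners then pay the same amount, and the problem becomes that of choosing a posted price. The gap between the best posted-price revenue and the total value is logarithmic in the number of agents [3]. Tamuz [4] bounds the revenue by the geometric mean, with the equal-revenue distribution as the extremal case. Elmachtoub, Gupta and Hamilton [5] bound the gap using other simple statistics. For $g=0$, having revenue at most $1$ just means that the $k$-th largest budget is at most $1/k$ for each $k$. For $g>0$ the budgets interact, since a small investor's money makes room for a large investor's money. The effect of changing a single income on the Gini index is well understood [6, 7], but we know of no sharp bound on the revenue cost of a positive cap in this model.

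Our answer uses the function $\lambda:[0,1)\to[1,\infty)$ defined by
$$1-\gamma=\frac{2-e^{1-\lambda(\gamma)}}{\lambda(\gamma)}.$$
For $\gamma$ near $1$, $\lambda(\gamma)$ is close to $2/(1-\gamma)$. For $0<g<G<1$ we prove the following.

- If every winner number is allowed, the worst-case fraction of the total budget collected is $\lambda(g)/(\lambda(G)+\delta)$, where
$$0\le\delta\le\min\{1,\;9(1+D)e^{-D}\},\qquad D=\lambda(G)-\lambda(g)$$
(Theorem 2). The guarantee holds in every finite market. We do not determine $\delta$ exactly, but for $D\ge3/4$ our bound in terms of $D$ is optimal up to a constant factor (Proposition 7).

- If every winner number is allowed and nothing is assumed about the $n$ budgets, the worst ratio of total budget to revenue lies between $\ln n/\lambda(g)$ and $1+\ln n/\lambda(g)$ (Theorem 1). Asymptotically, the cap $g$ thus improves on the posted-price guarantee by exactly the factor $\lambda(g)$. This factor is about $4.95$ for $g=0.6$.

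- Requiring a fraction $\alpha$ of the agents to win costs nothing in the worst case when $\alpha$ is small enough. The guarantee stays positive for $\alpha<(1-G)/(1-g)$ and is zero above that value. We also find its sharp asymptotics in between, for fixed $g$ and $G\to1$ (Theorem 3).

These results concern the map from reported budgets to revenue. They apply to whatever profile is reported, and we make no claim about which profiles arise in equilibrium.

## 2 Model Description

One divisible coin is sold to $n$ agents at a common price $p$. An agent who spends $c_i$ receives $c_i/p$ of the coin, so the revenue is $p=\sum_i c_i$. Unlike [1], we list the budgets in *decreasing* order, $b_1\ge\dots\ge b_n\ge0$. Their total is $B>0$. The Gini index of a nonzero vector $c_1\ge\dots\ge c_k\ge 0$ is
$$\operatorname{Gini}(c)=1-\frac{\sum_{i=1}^k(2i-1)c_i}{k\sum_{i=1}^kc_i}.\tag{1}$$

**Definition 1 (Gini mechanism [1]).** A price $p>0$ is *feasible with $k$ winners* if some $k$ agents can spend a total of $p$ within their budgets so that the $k$ spendings have Gini index at most $g$. Given a minimum winner number $m$, the mechanism charges the largest price $p^*$ that is feasible for some $k\in\{m,\dots,n\}$. If there is none, we set $p^*=0$.

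Scaling the spendings down shows that every price below a feasible price is feasible.

**Definition 2 (Revenue guarantee).** For $0<g<G<1$ and $0\le\alpha\le1$, let $\rho_\alpha(G,g)$ be the infimum of $p^*/B$ over all $n$ and all profiles with $\operatorname{Gini}(b)\le G$, where $m=\max\{1,\lfloor\alpha n\rfloor\}$. We write $\rho=\rho_0$.

This quantity also measures the cost of the cap when agents have valuations. Suppose that an uncapped single-price sale, such as a Dutch auction, raises $B$ from buyers who value the coin at $B$ or more. Suppose also that their holdings have Gini index at most $G$. Treating their payments as budgets shows that the first-best revenue under the cap, with $m=1$, is at least $\rho B$. No larger factor is valid, because the payments may be the entire budgets.

The function $\psi(t)=(2-e^{1-t})/t$ decreases strictly from $1$ to $0$ on $[1,\infty)$, because $(t+1)e^{1-t}<2$ for $t>1$. So $\lambda(\gamma)=\psi^{-1}(1-\gamma)$ is well defined and increasing. We abbreviate
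$$h=1-g,\quad \lambda=\lambda(g),\quad\theta=e^{1-\lambda},\qquad H=1-G,\quad\Lambda=\lambda(G),\quad\Theta=e^{1-\Lambda},$$
and $D=\Lambda-\lambda$. Then
$$1\le h\lambda=2-\theta\le2-\Theta=H\Lambda\le2,\qquad g\lambda=\lambda-2+\theta.\tag{2}$$
In particular, $0\le 2/h-\lambda\le\lambda\theta\to0$ as $g\to1$.

## 3 Formal Price Description

We identify a profile with the step function given by $b(q)=b_i$ for $q\in(i-1,i]$. For real $0\le j\le k\le n$, put
$$F(k)=\int_0^kb(q)\,dq,\qquad M(k)=\int_0^k2q\,b(q)\,dq,\qquad L(j,k)=\int_j^k(2q-j)\,b(q)\,dq.$$
By (1), the $k$ largest budgets have Gini index $1-M(k)/(kF(k))$. The ratio $M(k)/F(k)$ is the $b$-weighted mean of $2q$ on $[0,k]$, so it is nondecreasing in $k$. Pairing $q$ with $j-q$ shows that
$$\int_0^j(2q-j)f(q)\,dq\le0\quad\text{for nonincreasing }f,\tag{3}$$
with equality when $f$ is constant.

For an integer $k$ with $F(k)\ge p$, the *capped spending* is $c_i=\min\{b_i,C\}$ for $i\le k$, where $C$ is chosen to make the total $p$. It is shown in [1] that this spending minimizes the Gini index. We need a dual form of that fact. Let $W_k(p)=\sum_{i\le k}(2i-1)c_i$, evaluated at the capped spending.

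**Proposition 1.** *If $F(k)\ge p$, then*
$$W_k(p)=\min_{j\in[0,k]}\{jp+L(j,k)\},$$
*and $p$ is feasible with $k$ winners if and only if $W_k(p)\ge hkp$.*

*Proof.* Take any spendings of $k$ agents with total $p$ and sort them in decreasing order. Then $c_i\le b_i$ for all $i\le k$. By (3), for every $j\in[0,k]$,
$$\sum_{i\le k}(2i-1)c_i=jp+\int_0^j(2q-j)c(q)\,dq+\int_j^k(2q-j)c(q)\,dq\le jp+L(j,k).$$
Equality holds for the capped spending when $j$ is the number of $i\le k$ with $b_i>C$. So the capped spending maximizes the left side, and its value is the stated minimum. The feasibility criterion follows from (1). ∎

Our reference profile is the Zipf, or equal-revenue, curve $1/(\lambda q)$. Its counterpart of $L$ is
$$Z(j,k)=\int_j^k\frac{2q-j}{\lambda q}\,dq=\frac{2(k-j)-j\ln(k/j)}{\lambda}.$$
The next proposition says that on this curve the price $1$ is just feasible, whatever the number of winners.

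**Proposition 2.** *For $0<j\le k$ we have $j+Z(j,k)\ge hk$, with equality at $j=\theta k$. Moreover, $\theta<h$ and $\Theta<H$.*

*Proof.* With $u=j/k$, we have $\lambda(j+Z(j,k))/k=2+u(\lambda-2+\ln u)$. This is convex in $u$. Its minimum is at $u=\theta$ and equals $2-\theta=h\lambda$. Hence $h-\theta=Z(\theta,1)>0$. The same argument with $G$ in place of $g$ gives $\Theta<H$. ∎

All our examples are verified with the following test.

**Proposition 3.** *Suppose that for each $k\in\{m,\dots,n\}$, either $F(k)\le1$, or some $j\in[0,hk)$ satisfies $j+L(j,k)\le hk$. Then $p^*\le1$. In particular, $p^*\le1$ if $b_i\le1/(\lambda i)$ for all $i$.*

*Proof.* Let $p>1$. In the first case, $k$ agents cannot pay $p$. In the second case,
$$jp+L(j,k)\le hkp-(p-1)(hk-j)<hkp,$$
so $p$ is infeasible by Proposition 1. For the last claim, note that $b(q)\le 1/(\lambda q)$ and take $j=\theta k$. ∎

We now turn to revenue guarantees. Call a profile *blocked* if $B>1$ and the price $1$ is infeasible for every allowed winner number. Dividing a profile by any number in $(p^*,B)$ makes it blocked and preserves its Gini index. So, to prove $p^*\ge B/R$ for some $R\geq1$, it suffices to prove $B\le R$ for blocked profiles.

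For a blocked profile, define the real numbers $\kappa$ and $\mu$ by
$$F(\kappa)=1,\qquad\mu=M(\kappa).$$
By (3), $0<\mu\le\kappa<n$. We also have
$$F(m)\ge1\quad\Longrightarrow\quad\mu\le M(m)/F(m)<hm.\tag{4}$$
The first inequality holds because $M/F$ is nondecreasing. If the second failed, the $m$ largest budgets would have Gini index at most $g$, and the price $F(m)\ge1$ would be feasible.

The next proposition is the main step. It shows that a blocked profile lies below the Zipf curve on weighted average. The proof picks the winner number where the profile is furthest ahead of the curve. Choosing the maximum of a cumulative difference is the device behind the cycle lemma [8].

**Proposition 4.** *Let the profile be blocked, and let $\max\{\mu,hm\}\le\nu\le n$. Then*
$$E(k):=M(k)-\nu F(k)-Z(\nu,k)\le0\quad\text{for all real }k\in[\nu,n].$$

*Proof.* By (3), $E(\nu)\le0$. Suppose that $E$ has a positive maximum, attained at $k>\nu$.

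We first show that $k$ is an allowed winner number with $F(k)\ge1$. Between consecutive integers,
$$E'(q)=(2q-\nu)\Big(b(q)-\frac1{\lambda q}\Big).$$
The first factor is positive and the second is strictly increasing, so $E$ has no local maximum there. Hence $k$ is an integer. Since $E(k)>0$, we have $M(k)/F(k)>\nu\ge\mu$. Therefore $k>\kappa$ and $F(k)\ge1$. If $k<m$, then (4) would give $M(k)/F(k)\le M(m)/F(m)<hm\le\nu$. So $k\ge m$.

Next we show that $j+L(j,k)\ge hk$ for every $j\in[0,k]$.

Let $j\ge\nu$. The weight $w(q)=(2q-j)/(2q-\nu)$ is nonnegative and nondecreasing on $[j,k]$. Integrating by parts,
$$L(j,k)-Z(j,k)=\int_j^kw(q)E'(q)\,dq=w(j)\big(E(k)-E(j)\big)+\int_j^kw'(q)\big(E(k)-E(q)\big)\,dq.$$
This is nonnegative because $k$ maximizes $E$. Proposition 2 now gives $j+L(j,k)\ge hk$.

Let $j<\nu$. By (3), the bound $F(k)\ge1$, and Proposition 2,
$$j+L(j,k)\ge M(k)-j(F(k)-1)\ge M(k)-\nu(F(k)-1)=\nu+Z(\nu,k)+E(k)>hk.$$

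By Proposition 1, the price $1$ is feasible with $k$ winners. This contradicts the assumption that the profile is blocked. ∎

If $\operatorname{Gini}(b)\le G$, then $M(n)\ge HnB$. Take $k=n$ and $\nu=un$ in Proposition 4, and write $t=\lambda B$. For a blocked profile we obtain
$$Ht\le2+u(t-2+\ln u)\qquad\text{whenever}\quad\frac{\max\{\mu,hm\}}n\le u\le1.\tag{5}$$

## 4 Revenue under the Gini Mechanism

In this section every winner number is allowed, so $m=1$. For a blocked profile we write
$$t=\lambda B,\qquad x=\lambda(B-1),\qquad u_0=\mu/n.$$
A single winner has Gini index $0$, so $b_1<1$ and $\kappa>1$. It follows that
$$\mu-1=\int_1^\kappa(2q-1)b(q)\,dq\ge0.$$
Thus $\mu\ge1>hm$, and Proposition 4 applies with $\nu=\mu$. We first show that $u_0$ is exponentially small in $x$.

**Proposition 5.** *For a blocked profile with $m=1$, we have $u_0\le e^{-x}$ and $u_0\le (h/g)\,e^{1-x}$.*

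*Proof.* Take $\nu=\mu$ in Proposition 4. Then $E\le0$ and $E(\kappa)=-Z(\mu,\kappa)$. Integrating by parts,
$$B-1-\frac1\lambda\ln\frac n\kappa=\int_\kappa^n\frac{E'(q)}{2q-\mu}\,dq=\left[\frac{E(q)}{2q-\mu}\right]_\kappa^n+\int_\kappa^n\frac{2E(q)}{(2q-\mu)^2}\,dq\le\frac{Z(\mu,\kappa)}{2\kappa-\mu}.$$
Put $s=\mu/\kappa\in(0,1]$, so that $n/\kappa=s/u_0$. Multiplying by $\lambda$ gives
$$x+\ln u_0\le\ln s+\frac{2-2s+s\ln s}{2-s}=\frac{2(1-s+\ln s)}{2-s}\le1-s+\ln s\le0.$$
Hence $u_0\le e^{-x}$ and $u_0\le se^{1-x}$. It remains to show that $s\le h/g$.

Let $k_0=\lceil\kappa\rceil$, and let $c$ be the capped spending of $k_0$ winners at price $1$. Both $c$ and $b\mathbf 1_{[0,\kappa]}$ have integral $1$. Their difference is nonpositive before $\kappa$ and nonnegative after it. Therefore
$$W_{k_0}(1)-\mu=\int_0^{k_0}2(q-\kappa)\big(c-b\mathbf 1_{[0,\kappa]}\big)\,dq\ge0.$$
The price $1$ is infeasible, so $\mu\le W_{k_0}(1)<hk_0\le h(\kappa+\mu)$. This rearranges to $g\mu<h\kappa$. ∎

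This already gives the worst case in terms of the number of agents.

**Theorem 1.** *Let $m=1$. For every $n$ and every $g\in(0,1)$,*
$$\frac{\ln n}{\lambda(g)}\le\sup_{b_1,\dots,b_n}\frac B{p^*}\le1+\frac{\ln n}{\lambda(g)}.$$

*Proof.* A blocked profile satisfies $1/n\le u_0\le e^{-\lambda(B-1)}$, which gives the upper bound. The profile $b_i=1/(\lambda i)$ has $B\ge\ln n/\lambda$, and $p^*\le1$ by Proposition 3. ∎

The guarantee in terms of $G$ needs one more estimate, for profiles in which little money is turned away.

**Proposition 6.** *For a blocked profile with $m=1$, $\operatorname{Gini}(b)\le G$ and $B\le1+g$,*
$$Ht\le h\lambda+u_0x\qquad\text{and}\qquad u_0\le\frac h{h+ge^x}.$$

*Proof.* Let $k_0=\lceil\kappa\rceil$ and $\beta=b_{k_0}$. With $k_0$ winners at price $1$, the spending cap is at least $\beta$. Otherwise all spendings would be equal and the price would be feasible. Hence $\beta k_0^2\le W_{k_0}(1)<hk_0$, and so $\beta\kappa<h$.

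Fix an integer $k\in[k_0,n]$. Let $C$ be the spending cap for $k$ winners at price $1$, and let $d=(b-C)_+$ on $(0,k]$ be the money refused. Then $\int d=F(k)-1\le g$. If $C<\beta$, we would have $\int d\ge1-\beta\kappa>g$. So $C\ge\beta$, and $d$ vanishes beyond $\kappa$.

On $(0,\kappa]$ the ratio $d/b$ is nonincreasing. The function $(2q-\mu)b(q)$ has integral $0$ there and changes sign once, from negative to positive. Therefore $\int(2q-\mu)d(q)\,dq\le0$. With $N(q)=M(q)-\mu(F(q)-1)$, this gives
$$N(k)\le M(k)-\int_0^k2q\,d(q)\,dq=W_k(1)<hk.\tag{6}$$
Taking $k=n$ and multiplying by $\lambda/n$ proves the first claim.

For the second claim, note that $N(\kappa)=\mu$ and that $N'=(2q-\mu)b\ge0$ on $[\kappa,n]$. For an integer $k\in[k_0,n]$, let $k'=\max\{\kappa,k-1\}$. Since $b$ is constant on $(k',k]$,
$$N(k)-N(k')=(k+k'-\mu)\big(F(k)-F(k')\big).$$
By $\mu\ge1$ and (6), we have $k+k'-\mu\ge2(k-\mu)\ge2(N(k)-h\mu)/h>0$. Thus
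$$F(k)-F(k')\le\frac h2\int_{N(k')}^{N(k)}\frac{dy}{y-h\mu}.$$
Summing over $k$ and using $N(n)\le hn$ gives
$$B-1\le\frac h2\ln\frac{h(1-u_0)}{gu_0}.$$
Since $\lambda\le2/h$, we get $e^x\le h(1-u_0)/(gu_0)$, which is the second claim. ∎

We can now answer the question from the introduction.

**Theorem 2.** *Let $0<g<G<1$ and $D=\lambda(G)-\lambda(g)$. When every winner number is allowed,*
$$\rho(G,g)=\frac{\lambda(g)}{\lambda(G)+\delta},\qquad\text{where}\quad0\le\delta\le\min\{1,\;9(1+D)e^{-D}\}.$$

*Proof.* We first show that $\rho\le\lambda/\Lambda$. Fix $\ell\in(1,\Lambda)$ and let
$$b_i=\frac1{\lambda\max\{i,\,ne^{1-\ell}\}}.$$
By Proposition 3, $p^*\le1$. As $n\to\infty$, Riemann sums give $B\to\ell/\lambda$ and $M(n)/n\to(2-e^{1-\ell})/\lambda$. So the Gini index tends to $1-\psi(\ell)<G$, and $\rho\le\lambda/\ell$. Now let $\ell\uparrow\Lambda$.

For the other direction, take a blocked profile with $\operatorname{Gini}(b)\le G$ and put $\varepsilon=t-\Lambda$. We must show that $\varepsilon\le1$ and $\varepsilon\le9(1+D)e^{-D}$. We may assume $\varepsilon>0$, so that $x=D+\varepsilon>D$.

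*Case 1: $B\le1+g$.* If $x\le1$, then $\varepsilon\le1$ and $D\le1$, and both bounds hold. So let $x>1$. Then $1<x\le g\lambda\le2g/h$, which forces $g>1/3$.

By (2) and Proposition 6, $H\varepsilon\le Ht-h\lambda\le u_0x$. Also $H\ge h\lambda/t\ge h/(1+g)$. Therefore
$$\varepsilon\le\frac{(1+g)x}{h+ge^x}.$$
The right side is below $1$, because
$$h+ge^x-(1+g)x=1-x+g(e^x-1-x)\ge\frac{e^x+2-4x}3\ge\frac{6-4\ln4}3>0.$$
It is also at most $4xe^{-x}\le4(1+x)e^{-x}\le4(1+D)e^{-D}$.

*Case 2: $B>1+g$.* Let $a=\max\{\lambda-2,0\}$. By (2), $a\le g\lambda<x$. We apply (5) with $u=u_0$. Since $\ln u_0\le-x$ and $t-x=\lambda$, we obtain
$$Ht\le2+au_0.\tag{7}$$

Suppose that $\varepsilon>1$. Then $x>1$, $t>2$, and $H=\psi(\Lambda)>\psi(t-1)$. Substituting this into (7) and using $u_0\le e^{-x}$ gives
$$2<te^{2-t}+(t-1)ae^{-x}.\tag{8}$$
If $a=0$, this is impossible, as $te^{2-t}\le2$ for $t\ge2$. Otherwise $t=a+x+2$, and the right side of (8) equals
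$$e^{-x}\big[(a+x+2)e^{-a}+a(a+x+1)\big].$$
This expression is convex in $a\in[0,x]$. At $a=0$ it is $(x+2)e^{-x}\le3/e$. At $a=x$ it is
$$(2x+2)e^{-2x}+2x^2e^{-x}+xe^{-x}\le\frac4{e^2}+\frac8{e^2}+\frac1e<2.$$
This contradicts (8). Hence $\varepsilon\le1$.

For the second bound, (7) and (2) give $H\varepsilon\le au_0+\Theta$. We have $\Theta=\theta e^{-D}$ and $H\ge h\lambda/\Lambda$, so
$$\frac\varepsilon\Lambda\le\frac{au_0}{h\lambda}+\frac\theta{2-\theta}\,e^{-D}.$$
If $a=0$, the right side is at most $e^{-D}$. If $a>0$, then $\theta<1/e$, and Proposition 5 with $a\le g\lambda$ bounds the right side by $\big(e+\frac1{2e-1}\big)e^{-D}<3e^{-D}$. Finally, $\Lambda=\lambda+D\le x+2+D\le2D+3$. So $\varepsilon\le(6D+9)e^{-D}\le 9(1+D)e^{-D}$. ∎

One might expect the truncated Zipf profile to be exactly the worst case, so that $\delta=0$. It is not. A single whale, followed by a block of equal budgets and a Zipf tail, can be worse.

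**Proposition 7.** *For every $z\ge1$ there is a sequence of pairs $g<G$, with $g\to1$, along which*
$$D\to z-\frac z4e^{1-z}\qquad\text{and}\qquad\liminf\delta\ge\frac z4e^{1-z}.$$

*Proof.* For an integer $r\ge5$, let
$$h=\frac4r,\qquad n=\lceil re^{z-1}\rceil,\qquad\beta=\frac3{r(r-1)},\qquad r'=\frac{r-1}3.$$
Consider the nonincreasing profile
$$b_1=1-\beta(r'-1),\qquad b_i=\beta\quad(2\le i\le r),\qquad b_i=\frac h{2i-2}\quad(r<i\le n).$$
For $k\le r'$ we have $F(k)\le1$. For $r'\le k\le r$ we have $1+L(1,k)=1+\beta k(k-1)\le hk$, since this convex quadratic equals $hk$ at $r'$ and at $r$. For integers $k\ge r$ we have $1+L(1,k)=hk$. Proposition 3 with $j=1$ gives $p^*\le1$.

Let $G$ be the Gini index of this profile. From $M(n)=B+L(1,n)$ we get $HB=h+(B-1)/n$. As $r\to\infty$,
$$B-1=\beta(r-r')+\frac2r\sum_{i=r}^{n-1}\frac1i=\frac{2z+o(1)}r.$$
Since $\lambda=2/h+o(1)$ and $\Lambda=2/H+o(1)$, it follows that $\lambda(B-1)\to z$ and
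$$\lambda B-\Lambda=\frac{2B(B-1)}{h(hn+B-1)}+o(1)\longrightarrow\frac z4e^{1-z}.$$
Subtracting gives the limit of $D$. This limit is positive, so $G>g$ for large $r$. Finally, $\rho\le1/B$ means that $\delta\ge\lambda B-\Lambda$. ∎

Taking $z=1$ shows that the bound $\delta\le1$ cannot be lowered below $1/4$. In general, the limiting value of $D$ covers $[3/4,\infty)$ and lies in $[z-\frac14,z]$, so $\frac z4e^{1-z}\ge\frac14(1+D)e^{-D}$. The rate of decay in Theorem 2 is therefore the best possible among bounds that are uniform in $g$.

## 5 Revenue with a Minimum Winner Number

A seller may not accept an outcome that meets the cap by excluding almost everyone. We now require a fraction $\alpha$ of the agents to win.

**Theorem 3.** *Let $0<g<G<1$ and $0<\alpha\le1$.*

1. *If $\alpha(1-g)\le e^{1-\lambda(G)}$, then $\rho_\alpha(G,g)=\rho(G,g)$.*
2. *If $\alpha(1-g)<1-G$, then*
$$\rho_\alpha(G,g)\ge\min\Big\{\rho(G,g),\ \frac{\lambda(g)}2\big(1-G-\alpha(1-g)\big)\Big\}>0.$$
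3. *If $\alpha(1-g)>1-G$, then $\rho_\alpha(G,g)=0$.*
4. *Fix $g$ and $\sigma\in(0,1)$, and let $\alpha=\sigma(1-G)/(1-g)$. As $G\to1$,*
$$\rho_\alpha(G,g)\sim\frac{\lambda(g)}2(1-\sigma)(1-G).$$

*Proof.* Clearly $\rho_\alpha\le\rho$. For parts 1 and 2, take a blocked profile with $\operatorname{Gini}(b)\le G$.

If $F(m)<1$, then fewer than $m$ agents cannot pay the price $1$. The profile is then also blocked when every winner number is allowed, so $B\le1/\rho$.

If $F(m)\ge1$, then $m>1$, since otherwise the richest agent could buy the coin alone. Hence $m\le\alpha n$. By (4), inequality (5) holds for all $u\in[\alpha h,1]$. We rewrite it as
$$(H-u)\,t\le2-2u+u\ln u.$$
In part 1 we may take $u=\Theta$. The right side is then $(H-\Theta)\Lambda$, so $B\le\Lambda/\lambda\le1/\rho$. In part 2 we take $u=\alpha h$ and obtain $(H-\alpha h)\lambda B\le2$. This proves both parts.

For part 3, let $n$ be so large that $j=\lceil Hn\rceil<hm$. Give the last $n-j$ agents a budget $\beta>0$ with $j+\beta n^2\le hm$, and give the first $j$ agents a budget $A\ge\beta$. Since $M(n)/F(n)\ge M(j)/F(j)=j$, the Gini index is at most $G$. Proposition 3 gives $p^*\le1$ for every $A$. Now let $A\to\infty$.

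In part 4, the lower bound follows from part 2, because Theorem 2 gives $\rho\sim\lambda H/2$. For the upper bound, fix constants
$$0<\sigma'<\sigma,\qquad\sigma'/\sigma<\eta<1,\qquad0<\tau<\frac2{\lambda(1-\sigma')}.$$
Let $H$ be small, and let $n$ be large in terms of $H$. Then $j=\lceil\sigma'Hn\rceil\le\eta hm$. Set
$$\beta=(1-\eta)h\theta/j,\qquad b_i=\min\{\beta,1/(\lambda i)\}\quad(i>j).$$
These agents hold at most $\ln(n/j)/\lambda=O(\ln(1/H))$ in total. Give the first $j$ agents equal budgets so that $B=\tau/H$. For small $H$ these budgets exceed $\beta$, since $j\beta<1$.

For $m\le k<j/\theta$ we have $j+L(j,k)\le\eta hk+\beta k^2\le hk$. For $k\ge j/\theta$ we have $\theta k+L(\theta k,k)\le hk$ by Proposition 2. So $p^*\le1$ by Proposition 3.

It remains to check the Gini index. The first $j$ agents contribute $j$ times their total budget to $M(n)$. All but $O(Hn)$ of the others have $b_i=1/(\lambda i)$ and contribute $(2-1/i)/\lambda$ each. Hence, for small $H$,
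$$\frac{M(n)}n\ge\sigma'\tau+\frac2\lambda-O\big(H\ln(1/H)\big)>\tau=HB.$$
So the Gini index is at most $G$, and $\rho_\alpha\le H/\tau$. Letting $\tau$ and then $\sigma'$ increase to their upper limits completes the proof. ∎

## 6 Numerical Values

Table 1 evaluates Theorem 2 at the two levels of inequality quoted in [1]. The entries are proved bounds, rounded outwards, and use no data beyond the value of $G$.

**Table 1.** Worst-case fraction $\rho(G,g)$ of the total budget collected.

| Cap $g$ | $\lambda(g)$ | $G=0.88$ | $G=0.92$ |
|---|---|---|---|
| $0.4$ | $3.137$ | $[0.188,\ 0.189]$ | $[0.125,\ 0.126]$ |
| $0.6$ | $4.952$ | $[0.297,\ 0.298]$ | $[0.198,\ 0.199]$ |
| $0.8$ | $9.999$ | $[0.596,\ 0.600]$ | $[0.399,\ 0.400]$ |

The experiments in [1] use $g=0.6$ and require at least half of the agents to win. By Theorem 3, these parameters carry no positive guarantee in terms of $G$ once $G>0.8$. This is a statement about the worst case, and says nothing about the particular datasets in [1]. At $G=0.92$ and $g=0.6$, the threshold for the required fraction of winners is $20\%$. Requiring $10\%$ of the agents to win secures at least $9.9\%$ of the total budget, and dropping the requirement secures $19.8\%$.
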